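\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\corr}{Corr}

\begin{document}

\title{\LARGE A Note on Mean Square Contingency and Dimension-Free $\rho$-Mixing}
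\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Yin (2019) asserts that a triangular array of stationary Markov chains with positive densities is $\rho$-mixing at a dimension-free geometric rate whenever the limit of Pearson's $\phi^2$ is below some constant $\gamma$. It cannot be proved at that strength: we give a counterexample for every $\gamma>1$. When each row has finite $\phi^2$, we prove it for every $\gamma\le1$, and for all $\gamma$ if positivity and square integrability hold uniformly. The proof is a single elementary inequality. It replaces the copulas and the spectral theory used earlier, even in fixed dimension. We also determine exactly which arrays with bounded $\phi^2$ satisfy the conclusion. Gaussian arrays always do, and the applications to VAR(1) and VARMA(1,1) remain true without the low rank assumption.
\end{abstract}

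\section{Introduction}

Mixing conditions quantify how quickly a time series forgets its past. The $\alpha$-mixing coefficient is due to \citet{Rosenblatt1956}, and the $\rho$-mixing coefficient, which dominates it, to \citet{KR1960}; see \citet{Bradley2007}. When the dimension grows with the sample size, the constants in a mixing bound may deteriorate, as \citet{HanWu2019} point out. \citet[Theorem~2.2]{Yin2019} proposed a criterion for dimension-free constants: the densities are positive, and the mean square contingency $\phi^2$ of two consecutive states has a limit smaller than some constant $\gamma$.

That theorem is false as stated, so this note does not prove it at full strength. Its proof invokes Proposition~2 of \citet{RPS2012}, a fixed-dimensional result giving a maximal correlation less than one, and treats the distance from one as independent of the chain. A bound on $\phi^2$ does not control this distance. We show that, for rows with finite $\phi^2$, the theorem holds precisely when $\gamma\le1$, and we prove corrected versions for arbitrary $\gamma$.

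Our argument also simplifies the fixed-dimensional result. The shortest earlier proof that we know rests on \citet{Lancaster1958} and \citet{Renyi1959}. Finite $\phi^2$ makes the conditional expectation operator Hilbert--Schmidt, hence compact. The maximal correlation is therefore attained, and positivity excludes a maximizer with correlation one. That proof gives no rate. Ours needs no compactness, orthogonal expansion or maximizer. It uses Cauchy--Schwarz, the inequality $-4uv\le(u-v)^2$ and dominated convergence, and it gives an explicit rate.

The ingredients have precedents. The bound $\rho\le\phi$ is classical; its proof by Cauchy--Schwarz appears in \citet[Proposition~1.1.16]{Peyre2010}. \citet{Beare2010} and \citet[Theorem~2]{Longla2012} expand $(u-v)^2$ to exploit pointwise lower bounds on a copula density. Changing a density by a bounded factor recalls the perturbation argument of \citet{HS1987}. The principle that uniform positivity and a tail condition yield a spectral gap is due to \citet{Aida1998}, \citet{Hino2000} and \citet{GongWu2006}; see also \citet{Wang2013}. Our contribution is the inequality \eqref{eq:key}, which we have not seen elsewhere, and the correction of Yin's theorem.

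The rest of Section~1 fixes the setting. Section~2 contains the main theorem, the counterexample and the two time series models. Two Gaussian lemmas, which the main theorem does not use, are proved in the appendix.

\begin{definition}
\citep{Bradley2007}. For a process $\X=\{\X(t)\}_{t\in\Z}$, let $\mathcal F_i^j=\sigma\{\X(t):i\le t\le j\}$. Its $\rho$-mixing coefficients are
\[
\rho(\X,n)=\sup_{J\in\Z}\ \sup\big\{|\corr(U,V)|:U\in L^2(\mathcal F_{-\infty}^J),\ V\in L^2(\mathcal F_{J+n}^\infty)\big\},\qquad n\ge1.
\]
Likewise, the maximal correlation of two random vectors is the supremum of the correlation between a square integrable function of the first and one of the second.
\end{definition}

\subsection{Triangular Array Setting}

For each $T=1,2,\ldots$, row $T$ of the array is a time series $\X_T=\{\X_T(t)\}_{t\in\Z}$ in $\R^{p_T}$, observed at times $1,\ldots,T$. Here $p_T\to\infty$, and no relation between the rows is assumed. We call the array \emph{uniformly $\rho$-mixing} if there are $M<\infty$ and $\delta\in(0,1)$ such that
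\begin{equation}\label{eq:U}
\rho(\X_T,n)\le M\delta^n\qquad\text{for all }T\ge1,\ n\ge1.
\end{equation}

\subsection{Notation}

We write $x_+=\max(x,0)$, and $\one_B$ for the indicator of $B$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of an operator or matrix, and $|\cdot|$ denotes Euclidean length. The covariance matrix of a random vector $\Y$ is $\Gamma_Y$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

\section{VAR and VARMA Models}

We treat general Markov chains first and specialize to the two models afterwards. For a stationary Markov chain $\X$ with marginal law $\pi$, let $Pv(x)=\E[v(\X(1))\mid\X(0)=x]$, regarded as an operator on the \emph{mean zero} functions in $L^2(\pi)$. The next lemma is standard.

\begin{lemma}\label{lem:markov}
A stationary Markov chain satisfies $\rho(\X,n)=\|P^n\|\le\rho(\X,1)^n$.
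\end{lemma}

\begin{proof}
Let $U\in L^2(\mathcal F_{-\infty}^0)$ and $V\in L^2(\mathcal F_n^\infty)$ have mean zero, and define $v$ by $v(\X(n))=\E[V\mid\X(n)]$. The Markov property gives $\E[V\mid\mathcal F_{-\infty}^0]=P^nv(\X(0))$, so $|\E UV|\le\|P^n\|\,\|U\|\,\|V\|$. Hence $\rho(\X,n)\le\|P^n\|$. Functions of $\X(0)$ and of $\X(n)$ give the reverse inequality. Finally, $\|P^n\|\le\|P\|^n$.
\end{proof}

\begin{definition}
Suppose $\X_T$ is stationary, $\X_T(0)$ has law $\pi_T$ with density $f_T>0$, and $(\X_T(0),\X_T(1))$ has density $h_T$. Put
\[
k_T(x,y)=\frac{h_T(x,y)}{f_T(x)f_T(y)},\qquad \nu_T=\pi_T\otimes\pi_T .
\]
Pearson's mean square contingency is
\[
\phi_T^2=-1+\iint\frac{h_T(x,y)^2}{f_T(x)f_T(y)}\,dx\,dy=\int(k_T-1)^2\,d\nu_T .
\]
The same quantity for the pair $(\X_T(0),\X_T(N))$ is denoted by $\phi_{T,N}^2$.
\end{definition}

In this notation, Theorem~2.2 of \citet{Yin2019} asserts the following for every $\gamma>0$.
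\begin{quote}
$(\mathrm Y_\gamma)$\quad If every row is a stationary Markov chain with $f_T,h_T>0$ almost everywhere and $\phi_T^2<\infty$, and if $\lim_T\phi_T^2<\gamma$, then \eqref{eq:U} holds.
\end{quote}
We have made explicit two conditions that appear only in Yin's proof. The first is $\delta<1$, without which $M=\delta=1$ works for every process. The second is that each $\phi_T^2$ is finite, without which the assertion fails for every $\gamma$ (Remark~\ref{rem:finite}).

For $\ell>0$ and $b\ge1$, define $\theta_T(\ell,b)\ge0$ by
\begin{equation}\label{eq:theta}
\theta_T(\ell,b)^2=\int(k_T-\ell)_+^2\,d\nu_T+\int(\ell-bk_T)_+^2\,d\nu_T .
\end{equation}
This measures how close $k_T$ can be brought to the constant $\ell$ if each of its values may be multiplied by a factor in $[1,b]$. Note that $\theta_T(1,1)=\phi_T$.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let every row be a stationary Markov chain with $f_T,h_T>0$ almost everywhere and $\phi_T^2<\infty$. Then, for every $T$, we have $\rho(\X_T,1)<1$ and
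\begin{equation}\label{eq:key}
\rho(\X_T,1)\le1-\frac{2\{1-\theta_T(\ell,b)\}}{b+1}\qquad\text{for all }\ell>0,\ b\ge1.
\end{equation}
If $\limsup_T\theta_T(\ell,b)<1$ for some $\ell$ and $b$, then \eqref{eq:U} holds with $M=1$. This is so in each of the following cases:
\begin{itemize}
\item[(a)] $\limsup_T\phi_T^2<1$;
\item[(b)] $\displaystyle\lim_{\ell\to\infty}\sup_T\int(k_T-\ell)_+^2\,d\nu_T=0$ \ and \ $\displaystyle\lim_{\varepsilon\downarrow0}\sup_T\nu_T(k_T<\varepsilon)=0$.
\end{itemize}
\end{theorem}

\begin{remark}
Case (a) proves $(\mathrm Y_\gamma)$ for all $\gamma\le1$. Case (b) allows any $\gamma$. For a single row its two conditions say exactly that $\phi_T^2<\infty$ and $h_T>0$, so it asks that Yin's hypotheses hold uniformly in $T$. With $\ell=b=1$, inequality \eqref{eq:key} is the classical $\rho\le\phi$. If $\ell/b\le k_T\le\ell$, it gives $(b-1)/(b+1)$, the constant in the eigenvalue bound of \citet{Hopf1963}.
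\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a row and drop the index $T$. Let $q=\max\{k,\min(\ell,bk)\}$, the point of $[k,bk]$ nearest to $\ell$. Then
\[
0\le q-k\le(b-1)k,\qquad \int(q-\ell)^2\,d\nu=\theta^2 .
\]
Let $u=u(x)$ and $v=v(y)$ have mean $0$ and variance $1$ under $\pi$, and let $r=\int kuv\,d\nu$ be the correlation of $u(\X(0))$ and $v(\X(1))$. Since $\nu$ is a product measure and $k\,d\nu$ has both marginals equal to $\pi$,
\[
\int uv\,d\nu=0,\qquad\int(uv)^2\,d\nu=1,\qquad\int k(u-v)^2\,d\nu=2(1-r).
\]
Apply Cauchy--Schwarz to the first integral below, and $-uv\le(u-v)^2/4$ to the second:
\[
r=\int(q-\ell)\,uv\,d\nu+\int(q-k)(-uv)\,d\nu\ \le\ \theta+\frac{b-1}{2}\,(1-r).
\]
Thus $1-r\ge2(1-\theta)/(b+1)$. Taking the supremum over $u$ and $v$ gives \eqref{eq:key}, by Lemma~\ref{lem:markov}.

Since $k\in L^2(\nu)$, dominated convergence makes the first integral in \eqref{eq:theta} smaller than $1/2$ for some $\ell$. Since $k>0$ almost everywhere, it then makes the second smaller than $1/2$ for some $b$. So \eqref{eq:key} gives $\rho(\X_T,1)<1$ for each $T$.

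If $\limsup_T\theta_T(\ell,b)<1$, then \eqref{eq:key} also gives $\limsup_T\rho(\X_T,1)<1$. Hence $\sup_T\rho(\X_T,1)<1$, and Lemma~\ref{lem:markov} yields \eqref{eq:U} with $M=1$. In case (a), take $\ell=b=1$. In case (b), choose $\ell$ so that the first integral in \eqref{eq:theta} is at most $1/4$ for all $T$. The second is at most $\ell^2\nu_T(k_T<\ell/b)$, which is at most $1/4$ for all $T$ once $b$ is large.
\end{proof}

The constant $1$ in case (a) is optimal. The obstruction is a chain that rarely crosses a hyperplane.

\begin{proposition}\label{prop:counter}
The assertion $(\mathrm Y_\gamma)$ is false for every $\gamma>1$. Moreover, neither condition in Theorem~\ref{thm:main}(b) can be dropped, even if $\phi_T^2<1$ for all $T$.
\end{proposition}

\begin{proof}
Let $p_T=T$, let $\pi_T$ be the standard normal law on $\R^T$, and let $B_T$ be a half-space of probability $a_T\in(0,1)$. Put
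\[
s_T=\frac{\one_{B_T}-a_T}{\sqrt{a_T(1-a_T)}},\qquad r_T=\frac{T}{T+1},\qquad k_T(x,y)=1+r_T\,s_T(x)s_T(y).
\]
The product $s_T(x)s_T(y)$ equals $-1$ when exactly one of $x,y$ lies in $B_T$, and is positive otherwise. So $k_T\ge1/(T+1)>0$. The function $s_T$ has mean $0$ and variance $1$. Hence $k_T\,d\nu_T$ has both marginals equal to $\pi_T$, and it defines a stationary Markov chain with positive densities. For this chain $Pv=r_T(\int s_Tv\,d\pi_T)s_T$, and therefore
\[
\phi_T^2=r_T^2\to1,\qquad\rho(\X_T,n)=r_T^n .
\]
Thus $\lim_T\phi_T^2<\gamma$, while $\sup_T\rho(\X_T,n)=1$ for every $n$. This contradicts \eqref{eq:U}.

If $a_T=1/2$, then $k_T\le2$, so the first condition in (b) holds. If $a_T=1/(T+1)$ and $\varepsilon\le1$, the set $\{k_T<\varepsilon\}$ is empty unless $a_T<\varepsilon$, and then its measure is $2a_T(1-a_T)<2\varepsilon$. So the second condition holds for this choice.
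\end{proof}

\begin{remark}\label{rem:finite}
A hypothesis on $\lim_T\phi_T^2$ says nothing about the first row, and positivity alone does not make that row mix. Partition $\R$ into intervals $B_j$ of standard normal probability $2^{-j}$, $j\ge1$, let $w=2^{-j}$ on $B_j$, and put
\[
k_1(x,y)=3w(x)w(y)+\sum_{j\ge1}(2^j-1)\one_{B_j}(x)\one_{B_j}(y).
\]
This kernel is positive and symmetric, and it integrates to $1$ in each variable because $\int w\,d\pi_1=1/3$. The chain stays in $B_j$ at each step with probability at least $1-2^{-j}$. So the indicators of $B_j$ at times $0$ and $n$ have correlation at least $\{(1-2^{-j})^n-2^{-j}\}/(1-2^{-j})$. Letting $j\to\infty$ gives $\rho(\X_1,n)=1$ for all $n$. If the other rows are i.i.d.\ Gaussian sequences, then $\lim_T\phi_T^2=0$ and \eqref{eq:U} fails.
\end{remark}

For arbitrary $\gamma$, the exact condition missing from $(\mathrm Y_\gamma)$ is that (a) hold at some lag.

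\begin{corollary}\label{cor:iff}
Let the rows be as in Theorem~\ref{thm:main}, with $\limsup_T\phi_T^2<\infty$. Then \eqref{eq:U} holds if and only if $\limsup_T\phi_{T,N}^2<1$ for some $N\ge1$.
\end{corollary}

\begin{proof}
Let $k_{T,N}$ be the density of $(\X_T(0),\X_T(N))$ with respect to $\nu_T$. By the Chapman--Kolmogorov equation, it is positive almost everywhere, and
\[
k_{T,N}(\cdot,y)-1=P^{N-1}\{k_T(\cdot,y)-1\}\qquad\text{for almost every }y.
\]
Taking squared norms and integrating over $y$ gives $\phi_{T,N}\le\|P^{N-1}\|\,\phi_T<\infty$. Since $\sup_T\phi_T<\infty$, \eqref{eq:U} implies $\sup_T\phi_{T,N}\to0$ as $N\to\infty$.

Conversely, apply Theorem~\ref{thm:main}(a) to the chains $\{\X_T(Nt)\}_{t\in\Z}$. It gives $\kappa\in(0,1)$ with $\|P^N\|\le\kappa$ in every row. Hence $\rho(\X_T,n)\le\kappa^{\lfloor n/N\rfloor}\le\kappa^{-1}(\kappa^{1/N})^n$.
\end{proof}

\subsection{High Dimensional Time Series Model}

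The bounds on $\phi_T^2$ that \citet{Yin2019} obtains for VAR(1) and VARMA(1,1) may exceed $1$, so the mixing of these models needs a new justification. Both are Gaussian, and for Gaussian chains $(\mathrm Y_\gamma)$ is true for every $\gamma$.

\begin{proposition}\label{prop:gauss}
Let the rows be as in Theorem~\ref{thm:main} and Gaussian, with $\limsup_T\phi_T^2<\infty$. Then $G=\sup_T\phi_T^2$ is finite, and $\rho(\X_T,n)\le\{G/(1+G)\}^{n/2}$ for all $T$ and $n$.
\end{proposition}

\begin{proof}
Each $\phi_T^2$ is finite, so $G<\infty$. Lemma~\ref{A:gauss} gives $\{1-\rho(\X_T,1)^2\}^{-1}\le1+\phi_T^2\le1+G$. Now apply Lemma~\ref{lem:markov}.
\end{proof}

For the two models one can also dispense with the bound on $\phi_T^2$, and hence with low rank. In both, $\X_T$ is a stationary Gaussian process with $\Gamma_T=\var\{\X_T(0)\}$, and the noise vectors $\xi_T(t)$ are i.i.d.\ $N(0,\Sigma_T)$. We assume that there are constants $0<\tau\le\zeta<\infty$ with
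\begin{equation}\label{eq:A}
\Sigma_T\succeq\tau I\quad\text{and}\quad\zeta I\succeq\Gamma_T\qquad\text{for all }T.
\end{equation}
These are Yin's Assumptions (A2) and (A3).

\subsubsection{VAR(1)}

\begin{theorem}
Let $\X_T(t)=A_T\X_T(t-1)+\xi_T(t)$, with $\xi_T(t)$ independent of $\{\X_T(s)\}_{s<t}$, and assume \eqref{eq:A}. Then
\[
\rho(\X_T,n)\le(1-\tau/\zeta)^{n/2}\qquad\text{for all }T\text{ and }n.
\]
If $A_T$ has rank at most $d$, then also $\phi_T^2\le(\zeta/\tau)^d-1$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{A:noise} with $\X=\X_T(0)$, $\W=A_T\X_T(0)$ and $\xi=\xi_T(1)$. Here $\Gamma_T\succeq\Sigma_T$ is nonsingular, and $\cov\{\X_T(1),\X_T(0)\}=A_T\Gamma_T$ has the rank of $A_T$. Lemma~\ref{lem:markov} passes from lag $1$ to lag $n$.
\end{proof}

\subsubsection{VARMA(1,1)}

The second model of \citet{Yin2019} is the factor model
\[
\X_T(t)=\Lambda_T\F(t)+\xi_T(t),\qquad\F(t)=H\F(t-1)+\eta(t).
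\]
Here $\F$ is a stationary Gaussian process in $\R^d$, the innovation $\eta(t)$ is independent of $\{\F(s)\}_{s<t}$, and the sequence $\xi_T$ is independent of $\F$. The matrix $\Lambda_T$ has a left inverse $\Lambda_T^-$, and we put $L_T=\Lambda_TH\Lambda_T^-$. The process $\X_T$ need not be Markov, and we do not assume that it is. We also allow $d$ and the law of $\F$ to depend on $T$.

\begin{theorem}
Assume \eqref{eq:A} and $\|L_T\|\le\mu<1$ for all $T$. Then $\phi_T^2\le(\zeta/\tau)^d-1$, and
\[
\rho(\X_T,n)\le\frac{\zeta}{\tau(1-\mu^2)}\,\mu^n\qquad\text{for all }T\text{ and }n.
\]
\end{theorem}

\begin{proof}
Since $L_T\Lambda_T=\Lambda_TH$, for $j\ge1$ we have
\[
\cov\{\X_T(j),\X_T(0)\}=\Lambda_TH^j\Gamma_F\Lambda_T^\intercal=L_T^j(\Gamma_T-\Sigma_T).
\]
This matrix has rank at most $d$. Its norm is at most $\zeta\mu^j$, because $\zeta I\succeq\Gamma_T-\Sigma_T\succeq0$. The bound on $\phi_T^2$ is now Lemma~\ref{A:noise} with $\X=\X_T(0)$, $\W=\Lambda_T\F(1)$ and $\xi=\xi_T(1)$.

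Next let $U=\sum_{i=0}^ma_i^\intercal\X_T(-i)$ and $V=\sum_{j=0}^mc_j^\intercal\X_T(n+j)$, normalized so that $\sum_i|a_i|^2=\sum_j|c_j|^2=1$. The noise alone contributes at least $\tau$ to each of $\var U$ and $\var V$, while
\[
|\cov(U,V)|\le\zeta\mu^n\Big(\sum_i\mu^i|a_i|\Big)\Big(\sum_j\mu^j|c_j|\Big)\le\frac{\zeta\mu^n}{1-\mu^2}.
\]
By Lemma~\ref{A:gauss}, the maximal correlation of the two blocks of length $m+1$ is at most $\zeta\mu^n/\{\tau(1-\mu^2)\}$. Functions of such blocks, over all $m$, are dense in $L^2(\mathcal F_{-\infty}^0)$ and $L^2(\mathcal F_n^\infty)$, so the same bound holds for $\rho(\X_T,n)$.
\end{proof}

\appendix
\section{Auxiliary lemmas}

Let $\X,\Y$ be jointly Gaussian vectors in $\R^p$ with $\Gamma_X$ and $\Gamma_Y$ nonsingular. Their canonical correlations $r_1\ge\cdots\ge r_p\ge0$ are the singular values of $\Gamma_X^{-1/2}\cov(\X,\Y)\Gamma_Y^{-1/2}$. Thus $r_1$ is the largest correlation between a linear form in $\X$ and one in $\Y$. The first lemma is classical; its statement on maximal correlation goes back to \citet{Gebelein1941} and \citet{KR1960}. We derive it from $\rho\le\phi$ by the familiar device of taking powers.

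\begin{lemma}\label{A:gauss}
The maximal correlation of $\X$ and $\Y$ is $r_1$. If $r_1<1$, their mean square contingency satisfies $1+\phi^2=\prod_{i=1}^p(1-r_i^2)^{-1}$.
\end{lemma}

\begin{proof}
There is nothing to prove if $r_1=1$, so let $r_1<1$. Both quantities are unchanged by invertible affine maps applied separately to $\X$ and $\Y$. By the singular value decomposition, we may therefore assume that the pairs $(X_i,Y_i)$ are independent, with standard normal marginals and correlations $r_i$.

Let $g_s$ be the $N(0,s)$ density. For $0<s<2$, a Gaussian integral gives $\int g_s^2/g_1=\{s(2-s)\}^{-1/2}$. In the coordinates $(x_i\pm y_i)/\sqrt2$, the $i$th pair has density $g_{1+r_i}\otimes g_{1-r_i}$, and the product of its marginals is $g_1\otimes g_1$. It thus contributes the factor $(1-r_i^2)^{-1}$ to $1+\phi^2$.

The maximal correlation is the norm of $Pv(x)=\E[v(\Y)\mid\X=x]$ on mean zero functions. This operator is self-adjoint because $(\X,\Y)$ is now exchangeable, and $P^m$ is the same operator for the correlations $r_i^m$. Hence \eqref{eq:key} with $\ell=b=1$ gives
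\[
\|P\|^{2m}=\|P^m\|^2\le\prod_{i=1}^p(1-r_i^{2m})^{-1}-1=O(r_1^{2m})\qquad(m\to\infty,\ p\text{ fixed}).
\]
Taking roots gives $\|P\|\le r_1$, and the pair $(X_1,Y_1)$ gives equality.
\end{proof}

\begin{lemma}\label{A:noise}
Let $\X,\W,\xi$ be jointly Gaussian vectors in $\R^p$, with $\Gamma_X$ nonsingular and $\xi$ independent of $(\X,\W)$. Let $\Y=\W+\xi$, and suppose that $\Gamma_\xi\succeq\tau I$ and $\zeta I\succeq\Gamma_Y$, where $\tau>0$. Then the maximal correlation of $\X$ and $\Y$ is at most $(1-\tau/\zeta)^{1/2}$. If $\cov(\X,\Y)$ has rank at most $d$, then $1+\phi^2\le(\zeta/\tau)^d$.
\end{lemma}

\begin{proof}
For nonzero $a,c\in\R^p$ we have $\cov(a^\intercal\X,c^\intercal\Y)=\cov(a^\intercal\X,c^\intercal\W)$. By Cauchy--Schwarz,
\[
\corr(a^\intercal\X,c^\intercal\Y)^2\le\frac{\var(c^\intercal\W)}{\var(c^\intercal\Y)}=1-\frac{c^\intercal\Gamma_\xi c}{c^\intercal\Gamma_Yc}\le1-\frac\tau\zeta .
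\]
So $r_1^2\le1-\tau/\zeta$. Under the rank condition, at most $d$ of the $r_i$ are nonzero. Both claims follow from Lemma~\ref{A:gauss}.
\end{proof}

\end{document}
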